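# Multiserver Scheduling with Calibrated Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to schedule $k$ servers with machine-learned advice is to run the $k$ jobs with the smallest predicted remaining times. Existing multiserver guarantees do not cover this rule, and extending them to predictions is an open problem. We show that *calibration* is enough, however inaccurate the predictions are for individual jobs. We work with Poisson arrivals in discrete time, allow predictions to be revised during service, and compare with the best policy that has the same information and knows the full job distribution. If predictions are calibrated to within a factor $\gamma$ and sizes have finite variance, the approximation ratio in heavy traffic is at most $2\gamma$. For recalibrated size estimates, the mean number of jobs at load $\rho$ is $O(\mathrm{OPT}+\log^3\frac1{1-\rho})$, with a constant that depends on neither $k$ nor the distribution. The coefficient $2\gamma$ in our main bound is optimal, and the bound fails if calibration is not conditioned on the predictor's own past.

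## 1 Introduction

Algorithms with predictions use learned advice in place of information that an online algorithm lacks. In scheduling, the missing information is the size of each job. For example, a language model server advances a batch of $k$ requests by one token per step, and a small model can re-estimate each request's remaining length after every token (Shahout et al., 2025). The obvious rule fills the batch with the requests that are predicted to finish soonest.

Two obstacles stand in the way of analyzing this rule. First, the usual guarantees assume that each prediction is close to the realized size, which no predictor can promise when sizes are inherently random. Second, those guarantees concern one server. Multiserver analyses need exact sizes, a policy computed from the full job distribution, or priorities that never improve during service. Mitzenmacher and Shahout (2025, Section 2.5) list it as an open question whether multiserver theory extends to systems with predictions.

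We answer this question for mean response time in a central queue. Our assumption is that each prediction is approximately correct *on average*, given what has been observed about the job.

### 1.1 Our contributions

Let $\mathrm{ALG}$ be the mean number of jobs present under the rule above, and let $\mathrm{OPT}$ be the least mean number achievable with the same information. Write $\Lambda=\log\frac1{1-\rho}$.

**Multiserver scheduling.** For predictions calibrated to within a factor $\gamma$, Theorem 3.1 shows that for every $\delta\in(0,1]$,
$$\mathrm{ALG}\le 2(1+\delta)\gamma\,\mathrm{OPT}+O\!\left(\tfrac{\gamma\chi}{\delta}\,(k\rho+K\Lambda)\right).$$
Here $\chi$ is at most logarithmic in $\gamma$ and the variability of job sizes. The quantity $K$ is at most $k$, and it is $\tilde O(\sqrt k)$ when one step of service lowers a prediction by a bounded amount. The term $k\rho$ is itself at most $\mathrm{OPT}$.

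For a recalibrated size estimate, $\gamma=\chi=1$. The approximation ratio is then an absolute constant whenever $1-\rho\ge e^{-k^{1/3}}$. To our knowledge, no published guarantee gives this for any policy, even with exact sizes.

**Limits of calibration.** For every $k$ and $\gamma$, the coefficient $2\gamma$ cannot be lowered (Theorem 4.1). If the predictor is only calibrated at each age separately, the ratio can be $\Omega(1/(1-\rho))$ (Theorem 4.2).

### 1.2 Related work

**Scheduling with predictions.** Mitzenmacher (2020) derives response times for a single server with predicted sizes. Wierman and Nuyens (2008) and Scully, Grosof and Mitzenmacher (2022) bound single-server performance when every estimate is close to the true size. Shen, Vitercik and Wikum (2025) measure the advice given to online algorithms by its maximum calibration error. Our $\gamma$ is a multiplicative, sequential measure of that kind.

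With no features, our rule is *shortest expected remaining processing time* (SERPT). Scully, Harchol-Balter and Scheller-Wolf (2020) study a monotone variant, M-SERPT. They prove that it is a 5-approximation on one server and give an example with ratio 2.

**Multiserver queues.** Grosof, Scully and Harchol-Balter (2018) analyze shortest remaining processing time (SRPT) on $k$ servers. Scully, Grosof and Harchol-Balter (2021) show that M-SERPT is a 2-approximation in heavy traffic under tail conditions. The Gittins policy, which is computed from the full job distribution, keeps at most $\mathrm{OPT}+O(k\Lambda)$ jobs on average (Scully, Grosof and Harchol-Balter, 2020; Hong and Scully, 2024).

We use two ideas from the Gittins analysis: counting jobs by integrating work against $dw/w^2$, and decomposing that work into a policy-independent part and a part due to idleness and re-entry. Quadratic drift arguments and comparison with an infinite-server queue are classical.

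## 2 Preliminaries

All logarithms are natural. Integrals without limits are over $w\in(0,\infty)$.

**Jobs.** A job has a random size $S\in\{1,2,\dots\}$ with finite mean $\mu$. Its *age* $a$ is the number of steps it has received. The filtration $(\mathcal F_a)$ records what is known about the job at each age, including whether it has finished. Define
$$R_a=\mathbb E[(S-a)^+\mid\mathcal F_a].$$
This is a nonnegative supermartingale. For $a<S$ we have $R_a\ge1$ and $\mathbb E[R_{a+1}\mid\mathcal F_a]=R_a-1$.

**Calibration.** A predictor outputs an $\mathcal F_a$-measurable number $r_a$ at each age $a<S$.

**Definition 2.1.** A predictor is *$\gamma$-calibrated* if $R_a\le r_a\le\gamma R_a$ for all $a<S$.

Rescaling the predictions does not change their order, so this definition also covers two-sided errors. If $\mathcal F_a$ records only the predictions and whether the job has finished, then 1-calibration means
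$$\mathbb E[S-a\mid r_0,\dots,r_a,\ S>a]=r_a .$$

**Definition 2.2.** The *maximum drop* $\Delta$ is the least value in $[1,\infty]$ such that $r_{a+1}\ge r_a-\Delta$ whenever $a+1<S$. We set
$$V=\mathbb E[S^2]/\mu^2,\qquad \chi=\min\{\Delta,\ 2+\log(\gamma V)\}.$$

An important case is that of a feature $X$ observed on arrival, with no later information except completion. The *static predictor* is $r_a=\mathbb E[S-a\mid X,\ S>a]$. It satisfies
$$r_a-1=\Pr[S>a+1\mid X,S>a]\;r_{a+1}\le r_{a+1},$$
so $\gamma=\Delta=\chi=1$. Taking $X$ to be a black-box size estimate recalibrates that estimate. Taking $X=S$ gives SRPT, and a constant $X$ gives SERPT.

## 3 Multiserver Scheduling

This section proves the main guarantee. Appendix A contains complete proofs of the lemmas and corollaries.

### 3.1 Setup

**Problem.** At the start of each time slot, a Poisson$(\lambda)$ number of i.i.d. jobs arrive. A policy then picks a set $\mathcal S$ of at most $k$ jobs and gives each one step of service. The load is $\rho=\lambda\mu/k<1$. We write $\varepsilon=1-\rho$, so $\Lambda=\log(1/\varepsilon)$.

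We consider non-anticipating policies in steady state. The process is stationary, finitely many jobs are present, and every job finishes. Future arrivals are independent of the past. Let $\mathcal H$ denote the policy's information in slot $0$, including $\mathcal S$. Given $\mathcal H$, the futures of the jobs present are independent, and job $j$ follows its law given $\mathcal F_{a_j}$, where $a_j$ is its age.

The cost of a policy is the mean number of jobs present. By Little's law, this is $\lambda$ times the mean response time. $\mathrm{OPT}$ is the infimum of the cost over all policies, which may depend on the full job distribution.

For a nonnegative function $f(a)$ of a job's age and its entire trajectory, put $\langle f\rangle=\frac\lambda k\,\mathbb E\sum_{a<S}f(a)$. Each step of each job is executed exactly once, so stationarity gives
$$\mathbb E\sum_{j\in\mathcal S}f_j(a_j)=k\langle f\rangle. \tag{1}$$
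Taking $f=1$ shows that $\mathrm{OPT}\ge k\rho$.

**Learning-augmented scheduling.** We analyze the following rule, which does not use $\lambda$, $\gamma$ or the job distribution.

> **Algorithm 1.** In each slot, serve the $k$ jobs with the smallest current predictions, or all jobs if there are fewer than $k$. Break ties by any non-anticipating rule that restarts when the system empties.

### 3.2 Scheduling with calibrated predictions

**Theorem 3.1.** *Let the predictor be $\gamma$-calibrated, and let $K=\min\{k,\sqrt{2k\log(2\Delta/\varepsilon)}\}$. For every $\delta\in(0,1]$, Algorithm 1 satisfies*
$$\mathrm{ALG}\le(1+\delta)\gamma\left(2\,\mathrm{OPT}+\frac{19\chi}{\delta}\,(k\rho+K\Lambda)\right).$$

We prove the theorem through five lemmas. They make repeated use of the following identity for a bounded, nonincreasing, right-continuous $F$:
$$\int\frac1{w^2}\int_0^w\bigl(F(v)-F(w)\bigr)\,dv\,dw=F(0+)-F(\infty). \tag{2}$$
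It holds for $F(v)=\mathbf 1\{v<x\}$ by direct calculation, and in general by taking mixtures.

**Job-level analysis.** Fix a threshold $w>0$. A *run* is a maximal interval of ages $a<S$ on which $r_a\le w$. Let $\phi_w(a)$ be the number of steps left in the run containing $a$, and $0$ if $a$ is in no run. Define
$$U(w)=1-\langle\mathbf 1\{r_a\le w\}\rangle,\qquad \sigma(w)=1-\tfrac\lambda k\,\mathbb E\,\phi_w(0),$$
$$B(w)=\bigl\langle\mathbf 1\{r_a\le w\}\,(\phi_w(a)-\tfrac12)\bigr\rangle,\qquad D(w)=\bigl\langle\mathbf 1\{r_a\le w\}\,(S-a-\phi_w(a))\bigr\rangle.$$
Thus $U$ is the capacity left over by all runs, and $\sigma$ is the capacity left over by runs that start at age $0$. Both are right-continuous and decrease from $1$ to $\varepsilon$, and $U\le\sigma$. The quantity $D$ measures the work that remains after a run ends.

**Lemma 3.2.** $\displaystyle\int\frac{D(w)}{\sigma(w)w^2}\,dw\le\Lambda$.

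*Proof sketch.* Calibration yields an exponential supermartingale. It bounds the contribution of predictions in $(v,w]$ by $\log(U(v)/U(w))$, and (2) sums these bounds.

A prediction may cross $w$ many times, and we cannot afford to charge the job's whole remaining size at each crossing. We therefore call a run *deep* if it contains an age with $R_a\le w/((1+\delta)\gamma)$, and define
$$\psi_w(a)=\begin{cases}S-a&\text{if $a$ lies in a deep run,}\\ \phi_w(a)&\text{otherwise.}\end{cases}$$
The *re-entry* caused by step $a$ is $g_w(a)=\psi_w(a+1)\,\mathbf 1\{r_a>w\}$. Let $\beta(w)=\langle g_w\rangle$.

**Lemma 3.3.** *We have $\beta(w)/\sigma(w)\le2\rho/\delta$ for all $w$, and*
$$\int\frac{\beta(w)}w\,dw\le\frac{2\chi\rho}\delta,\qquad \int\frac{\beta(w)}{\sigma(w)w}\,dw\le\frac{2\chi\Lambda}\delta,\qquad \int\frac{\mathbb E[g_w(a)\mid\mathcal F_a]}w\,dw\le\Delta .$$

*Proof sketch.* Once $R_a\le w/((1+\delta)\gamma)$, the prediction exceeds $w$ again with probability at most $1/(1+\delta)$. The number of deep runs therefore has a geometric tail.

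**Threshold-level analysis.** Let $\Phi(w)$ and $\Psi(w)$ be the sums of $\phi_w$ and $\psi_w$ over the jobs present in slot $0$. Let $g(w)$ be the sum of $g_w$ over $\mathcal S$. Finally, let $I(w)$ be the number of servers that are not serving a job with prediction at most $w$. By (1),
$$\mathbb E\,I(w)=kU(w),\qquad \mathbb E\,g(w)=k\beta(w).$$

**Lemma 3.4.** *Every policy has $\mathbb E\,\Phi(w)\ge B(w)/\sigma(w)$. Consequently,*
$$\mathrm{OPT}\ge\int\frac{B(w)}{\sigma(w)w^2}\,dw.$$

**Lemma 3.5.** *Under Algorithm 1,*
$$\mathbb E\,\Psi(w)\le\frac{2B(w)+D(w)}{\sigma(w)}+2A(w)+\frac{5k\rho}\delta,$$
*where*
$$A(w)=\frac1{k\sigma(w)}\,\mathbb E\left[I(w)\int_0^w\bigl(I(v)-I(w)\bigr)dv+g(w)\int_0^wI(v)\,dv\right].$$

*Proof sketch.* We compute the drift of $\sum_{i\ne j}\phi_i\phi_j$ for Lemma 3.4, and of $\sum_{i\ne j}\phi_i\psi_j$ for Lemma 3.5. The term $A(w)$ arises only in slots where every job with prediction at most $w$ is in service.

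**Global analysis.** It remains to integrate $A(w)$ over all thresholds.

**Lemma 3.6.** $\displaystyle\int\frac{A(w)}{w^2}\,dw\le\frac\chi\delta\,(7k\rho+4K\Lambda)$.

*Proof sketch.* No job advances faster than it would with infinitely many servers. Hence $I(v)$ rarely exceeds $k\sigma(v)+K$, simultaneously for all $v$. This bound and (2) remove any dependence on the number of size scales.

*Proof of Theorem 3.1.* Consider a job present in slot $0$, with expected remaining size $R\ge1$. For every $w\ge(1+\delta)\gamma R$, its current age lies in a deep run, so $\mathbb E[\psi_w\mid\mathcal H]=R$. Therefore
$$\int_1^\infty\frac{\mathbb E[\psi_w\mid\mathcal H]}{w^2}\,dw\ge\frac1{(1+\delta)\gamma}.$$
Sum over jobs and apply Lemma 3.5, followed by Lemmas 3.4, 3.2 and 3.6:
$$\frac{\mathrm{ALG}}{(1+\delta)\gamma}\le\int_1^\infty\frac{\mathbb E\,\Psi(w)}{w^2}\,dw\le2\,\mathrm{OPT}+\Lambda+\frac\chi\delta(14k\rho+8K\Lambda)+\frac{5k\rho}\delta .$$
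The theorem follows because $K\ge1$ and $\chi\ge1\ge\delta$. ∎

### 3.3 Comparison to previous work

**Many servers.** The known additive gap $O(k\Lambda)$ for SRPT and Gittins is a product of the number of servers and a function of the load. Theorem 3.1 separates the two, at the price of a larger coefficient on $\mathrm{OPT}$.

**Corollary 3.7.** *There is an absolute constant $C$ such that, for every static predictor, every size distribution with finite mean, every $k$ and every $\rho<1$:*

1. $\mathrm{ALG}\le C\,(\mathrm{OPT}+\Lambda^3)$;
2. $\mathrm{ALG}\le C\cdot\mathrm{OPT}$ *if* $1-\rho\ge e^{-k^{1/3}}$;
3. $\mathrm{ALG}\le Ck\cdot\mathrm{OPT}$.

For example, at $\rho=1-k^{-2}$ the earlier bounds give a ratio of $O(\log k)$, while Corollary 3.7 gives $O(1)$. Processor sharing has a constant ratio for all distributions only when $1-\rho=\Omega(1/k)$.

For a general predictor and sizes at most $n$, we have $\Delta\le\gamma n$. Thus $K=O(\sqrt{k\log(2\gamma n/\varepsilon)})$, however the predictions are revised.

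**Heavy traffic.** The 2-approximation of Scully, Grosof and Harchol-Balter (2021) concerns monotone priorities, exact conditional means, jobs without features, and restricted tails. We need only finite variance.

**Corollary 3.8.** *Fix $k$, a job distribution with $\mathbb E[S^2]<\infty$, and a $\gamma$-calibrated predictor. Then $\limsup_{\rho\to1}\mathrm{ALG}/\mathrm{OPT}\le2\gamma$.*

*Remark 3.9.* The cited results are stated in continuous time. Suppose that jobs arrive by a continuous-time Poisson process, with integer sizes and information revealed at integer ages. Our bounds remain valid when $\mathrm{OPT}$ ranges over continuous-time policies. Waiting for the next slot adds only $\lambda/2\le k\rho/2$ to the cost of Algorithm 1.

## 4 Limits of Calibration

We now show that the leading coefficient of Theorem 3.1 is optimal and that its calibration assumption cannot be replaced by a per-age one. Complete proofs are in Appendix B.

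**Theorem 4.1.** *For every $k\ge1$ and $\gamma\ge1$, there is a sequence of instances with $\gamma$-calibrated predictors and $\Delta=1$ along which $\rho\to1$, $\mathrm{OPT}/\Lambda\to\infty$ and $\liminf\mathrm{ALG}/\mathrm{OPT}\ge2\gamma$.*

*Proof sketch.* Miscalibration makes Algorithm 1 hold its backlog in jobs that are $\gamma$ times smaller than necessary, which costs $\gamma\,\mathrm{OPT}$. The algorithm also delays jobs that usually finish in one step but are occasionally very long. This costs another $\gamma\,\mathrm{OPT}$. The second effect is the one behind the ratio-2 example of Scully, Harchol-Balter and Scheller-Wolf (2020).

**Theorem 4.2.** *For every fixed $k$, there is a sequence of instances with $\rho\to1$ and $V=O(1)$ in which $\mathbb E[S-a\mid r_a,\ S>a]=r_a$ at every age $a$, yet $\mathrm{ALG}/\mathrm{OPT}=\Omega(1/(1-\rho))$.*

*Proof sketch.* The same few long jobs can justify a high prediction at many different ages. This allows every short job to receive one high prediction just before it finishes.

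## 5 Conclusion

Calibrated point predictions suffice to schedule many servers competitively against a policy that knows the whole job distribution. We have not proved an absolute constant ratio at every load. For static predictors, the remaining range is $1-\rho<e^{-k^{1/3}}$, where the additive $\Lambda^3$ term can matter. It is also open whether the factor $\chi$ is needed for general predictors.

## A Multiserver Scheduling Proofs

**Existence of a steady state.** Consider any policy that serves as many jobs as possible and restarts when the system empties. Choose an integer $m$ with $\rho+\lambda\mathbb E(S-m)^+<1$, and use the potential
$$(\text{total remaining work})+k\,(\text{largest remaining size}-m)^+.$$
Arrivals raise it by less than $k$ per slot in expectation. Service lowers it by at least $k$, unless there are fewer than $k$ jobs and all have remaining size at most $m$. On that exceptional set the potential is bounded, and the system empties within $m$ slots with probability at least $e^{-\lambda m}$. By Foster's criterion, the time between empty slots has finite mean. The process is therefore regenerative and has a stationary version.

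We will use a standard fact about stationary drift (compare Glynn and Zeevi, 2008).

**Lemma A.1.** *Let $P_0,P_1$ be finite, nonnegative and identically distributed, with $P_0$ measurable with respect to $\mathcal G$.*

1. *If $\mathbb E[P_1\mid\mathcal G]\le P_0-X+Y$ for $\mathcal G$-measurable $X,Y\ge0$, then $\mathbb EX\le\mathbb EY$.*
2. *If $(P_0-P_1)^+$ is integrable, then $\mathbb E[P_1-P_0]\le0$.*

*Proof.* For part 1, Jensen's inequality gives $\mathbb E[P_1\wedge c\mid\mathcal G]\le P_0\wedge c+Y-X\mathbf 1\{P_0\le c\}$. Take expectations and let $c\to\infty$. For part 2, the variable $P_1\wedge c-P_0\wedge c$ has mean zero and is at least $-(P_0-P_1)^+$. Apply Fatou's lemma. ∎

Below, $\mathcal G$ contains $\mathcal H$ and the complete trajectories of the jobs present in slot $0$. For a fixed threshold $w$, a subscript $j$ denotes job $j$'s current value, and a prime denotes the value just after service. We write
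$$d_j=\mathbf 1\{j\in\mathcal S,\ r_j\le w\},\qquad n=\sum_jd_j=k-I,\qquad \alpha=\lambda\,\mathbb E\phi_w(0)=k(1-\sigma)\le k\rho .$$

### Proof of Lemma 3.2

Fix $v<w$. Let $b_a=\mathbf 1\{v<r_a\le w\}$, and let $\tau=\phi_w(0)$, which is a stopping time. Define
$$D(v,w)=\bigl\langle b_a\,(S-a-\phi_w(a))/r_a\bigr\rangle,$$
so that $D(w)=\int_0^wD(v,w)\,dv$. Split $D(v,w)=D_0+D_1$ according to whether $a<\tau$ or $a\ge\tau$. Split $\langle b_a\rangle=p+q$ in the same way. Then
$$p+q=U(v)-U(w),\qquad \sigma(w)\ge U(w)+q.$$
Since $R_a\le r_a$, conditioning on $\mathcal F_a$ gives $D_1\le q$.

To bound $D_0$, let $\ell_a=\sum_{c<a}b_c/r_c$ and $Z_a=(e^{\ell_a}-1)R_a$. For $a<S$ we have $e^{1/r_a}(R_a-1)\le e^{1/R_a}(R_a-1)\le R_a$, and so
$$\mathbb E[Z_{a+1}\mid\mathcal F_a]=(e^{\ell_{a+1}}-1)(R_a-1)\le Z_a+b_a .$$
Optional stopping and Fatou's lemma give
$$\tfrac\lambda k\,\mathbb E\bigl[(e^{\ell_\tau}-1)(S-\tau)\bigr]\le p.$$
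Also $D_0=\frac\lambda k\mathbb E[\ell_\tau(S-\tau)]$. The measure $\frac\lambda k(S-\tau)\,d\mathbb P$, together with an atom of mass $\varepsilon$ at $\ell_\tau=0$, has total mass $\sigma=\sigma(w)$. Jensen's inequality for this measure gives $\sigma(e^{D_0/\sigma}-1)\le p$. Therefore
$$\frac{D(v,w)}\sigma\le\log\Bigl(1+\frac p{U(w)+q}\Bigr)+\frac q{U(w)+q}\le\log\frac{U(v)}{U(w)},$$
where the last step uses $\frac q{U+q}\le\log\frac{U+q}U$. Apply (2) with $F=\log U$. ∎

### Proof of Lemma 3.3

Let $\tau=\phi_w(0)$ and $u=\sigma(w)-\varepsilon=\frac\lambda k\mathbb E[S-\tau]$. Call a run *late* if it starts after age $0$. Let $t_i$ be the first age with $R_a\le w/((1+\delta)\gamma)$ in the $i$th deep late run, or $\infty$ if there is no such run. Each $t_i$ is a stopping time, and
$$\sum_{a<S}g_w(a)\le(\text{total length of late runs})+\sum_{i:\,t_i<\infty}(S-t_i).$$

The first term is at most $S-\tau$. Its mean is also at most $w$, because the expected remaining size at the first age with $r_a\le w$ is at most $w$.

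For the second term, a prediction above $w$ requires $R_a>w/\gamma$. The maximal inequality for nonnegative supermartingales gives $\Pr[t_{i+1}<\infty\mid\mathcal F_{t_i}]\le1/(1+\delta)$ on $\{t_i<\infty\}$. This is the argument of Dubins' upcrossing inequality. The second term thus has mean at most
$$\frac w{(1+\delta)\gamma}\cdot\frac{1+\delta}\delta\,\Pr[\tau<S]\le\frac1\delta\min\{w,\ \mathbb E[S-\tau]\},$$
since $R_\tau>w/\gamma$ on $\{\tau<S\}$. Adding the two terms,
$$\beta(w)\le\tfrac2\delta\min\{u,\ \rho w/\mu\}. \tag{3}$$
Since $u/(\varepsilon+u)\le\rho$, this proves $\beta/\sigma\le2\rho/\delta$.

*Bounds in terms of $V$.* We have $\mathbb E R_\tau\le\frac\gamma w\mathbb E R_\tau^2\le\frac\gamma w\mathbb E S^2$, so $u\le\rho\gamma V\mu/w$. Let
$$h(w)=\rho\min\{w/\mu,\ 1,\ \gamma V\mu/w\}.$$
By (3), $\beta\le\frac2\delta h$ and $\beta/\sigma\le\frac2\delta\cdot\frac h{\varepsilon+h}$. Direct integration gives
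$$\int\frac hw\,dw=\rho\,(2+\log\gamma V),\qquad \int\frac h{(\varepsilon+h)w}\,dw=2\Lambda+\rho\log\gamma V\le\Lambda\,(2+\log\gamma V).$$

*Bounds in terms of $\Delta$.* If $g_w(a)>0$, then $R_{a+1}\le r_{a+1}\le w<r_a$. Hence
$$\mathbb E[g_w(a)\mid\mathcal F_a]\le w\,\mathbf 1\{r_a-\Delta\le w<r_a\}.$$
This proves the last claim of the lemma, and it gives $\int\beta/w\,dw\le\Delta\rho$. For $w<r_a$ we have $\sigma(w)\ge U(r_a-)$, so
$$\int\frac\beta{\sigma w}\,dw\le\Delta\Bigl\langle\frac1{U(r_a-)}\Bigr\rangle=\Delta\int\frac{-dU(w)}{U(w-)}\le\Delta\Lambda .$$
Taking the better of the two pairs of bounds completes the proof. ∎

### Proof of Lemma 3.4

Assume $\mathbb E\Phi<\infty$, since otherwise the first claim is trivial. Let $P=\sum_{i\ne j}\phi_i\phi_j$, with values $P_0$ and $P_1$ in slots $0$ and $1$. We have $\phi_j'\ge\phi_j-d_j\ge0$. The Poisson arrivals add $2\alpha\Phi'+\alpha^2$ to $P$ in conditional mean. Expanding,
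$$\mathbb E[P_1\mid\mathcal G]-P_0\ge-2(n-\alpha)\Phi+\sum_jd_j(2\phi_j-1)+(n-\alpha)^2. \tag{4}$$
Moreover, $P_0-P_1\le2k\Phi$ and $n-\alpha\le k\sigma$. Lemma A.1(2) and (1) now give $0\ge-2k\sigma\,\mathbb E\Phi+2kB$.

Every job present satisfies $\mathbb E[\phi_w\mid\mathcal H]\le R\,\mathbf 1\{r\le w\}$. Its contribution to $\int\mathbb E[\Phi(w)\mid\mathcal H]\,w^{-2}dw$ is therefore at most $R/r\le1$. This proves the bound on $\mathrm{OPT}$. ∎

### Proof of Lemma 3.5

Let $P=\sum_{i\ne j}\phi_i\psi_j$. Write $g_j=g_w(a_j)\mathbf 1\{j\in\mathcal S\}$. The definitions give
$$\phi_j\le\psi_j,\qquad \phi_j'\le\phi_j-d_j+g_j,\qquad \psi_j'\le\psi_j-d_j+g_j.$$
If $g_j>0$, then $\phi_j'\le\psi_j'=g_j$. In that case Algorithm 1 is serving a job with prediction above $w$, so every unserved job has $\psi_i'=0$. Setting $J=\sum_jg_j\sum_{i\in\mathcal S\setminus\{j\}}\psi_i'$, we obtain
$$P'\le\sum_{i\ne j}(\phi_i-d_i)(\psi_j-d_j)+2J=P_0-n(\Phi+\Psi)+\sum_jd_j(\phi_j+\psi_j-1)+n^2+2J .$$
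Since $\lambda\mathbb E\psi_w(0)\le k$, the arrivals add at most
$$\alpha(\Psi-n+g)+k(\Phi-n+g)+\alpha k$$
in conditional mean. Now use $n-\alpha=k\sigma-I$, $\Phi\le\Psi$ and $(k-n)(\alpha-n)\le k\rho I$ to get
$$\mathbb E[P_1\mid\mathcal G]-P_0\le-k\sigma\Psi+2I\Psi+\sum_jd_j(\phi_j+\psi_j-1)+2J+k\rho I+2kg .$$
By (1) and $\psi_w(a)\le S-a$, the sum has mean at most $k(2B+D)$. Lemma A.1(1) gives
$$k\sigma\,\mathbb E\Psi\le k(2B+D)+2\,\mathbb E[I\Psi+J]+k^2\rho U+2k^2\beta. \tag{5}$$

When $I(w)>0$, every job with prediction at most $w$ is in service. On this event,
$$\mathbb E[\Psi\mid\mathcal H]\le\sum_{j\in\mathcal S}r_j\mathbf 1\{r_j\le w\}=\int_0^w\bigl(I(v)-I(w)\bigr)dv .$$
For $i\ne j$, the variables $g_j$ and $\psi_i'$ are independent given $\mathcal H$. Furthermore,
$$\sum_{i\in\mathcal S}\mathbb E[\psi_i'\mid\mathcal H]\le\sum_{i\in\mathcal S}\mathbb E\bigl[R_i'\mathbf 1\{r_i'\le w\}\mid\mathcal H\bigr]\le\sum_{i\in\mathcal S}\min\{r_i,w\}\le\int_0^wI(v)\,dv .$$
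Thus $\mathbb E[I\Psi+J]\le k\sigma A(w)$. Divide (5) by $k\sigma$, and use $U\le\sigma$ and $\beta/\sigma\le2\rho/\delta$. ∎

### Proof of Lemma 3.6

*A uniform bound on $I$.* Let $Z=\sup_v(I(v)-k\sigma(v))^+$ and $Y=(Z-K)^+$. Both are $\mathcal H$-measurable, and
$$I(v)\le k\sigma(v)+K+Y\qquad\text{for all }v. \tag{6}$$
We claim that
$$(1+\Delta)\,\mathbb EY/\varepsilon\le k\rho. \tag{7}$$
If $K=k$, then $Y=0$ and every term involving $Y$ below vanishes. So suppose $K<k$.

Let $\Pi(v)$ count the jobs that arrived in some slot $-a\le0$ and have $\phi_v(0)>a$. Such a job has age at most $a$, so it is present and has prediction at most $v$. Hence $I(v)\le(k-\Pi(v))^+$.

Give each job that arrived in slot $-a$ and has $S>a$ the mark $\max_{c\le a}r_c$. The marks form a Poisson process, and $\Pi(v)$ counts those in $(0,v]$. Its mean is $\alpha(v)=k(1-\sigma(v))\le k\rho$. In particular, $Z\le\sup_v(\alpha(v)-\Pi(v))^+$.

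For $\theta\ge0$, the process $\exp\bigl(\theta(\alpha(v)-\Pi(v))-\theta^2\alpha(v)/2\bigr)$ is a supermartingale in $v$, because $e^{-\theta}-1+\theta\le\theta^2/2$. The maximal inequality gives $\Pr[Z>x]\le e^{-x^2/(2k\rho)}$. Consequently
$$\mathbb EY\le\frac{k\rho}K\,e^{-K^2/(2k)}\le\frac{k\rho\,\varepsilon}{2\Delta},$$
which proves (7).

*The first term of $A$.* For $v<w$, both $I(w)$ and $I(v)-I(w)$ lie in $[0,I(v)]$. By (6),
$$I(w)\bigl(I(v)-I(w)\bigr)\le(k\sigma(v)+K)\min\{I(w),\,I(v)-I(w)\}+Y\bigl(I(v)-I(w)\bigr).$$
The minimum has mean at most $km$, where $m=\min\{U(w),\,U(v)-U(w)\}$. Since $U\le\sigma$,
$$\frac{\sigma(v)\,m}{\sigma(w)}\le\bigl(U(v)-U(w)\bigr)+\bigl(\sigma(v)-\sigma(w)\bigr),\qquad \frac m{\sigma(w)}\le2\log\frac{U(v)}{U(w)} .$$
Apply (2) to $U$, $\sigma$ and $\log U$, and pathwise to $I$. The first term of $A$ contributes at most
$$2k\rho+2K\Lambda+\mathbb EY/\varepsilon$$
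to $\int A(w)w^{-2}dw$.

*The second term of $A$.* By (6),
$$\int_0^wI(v)\,dv\le w\bigl(k\sigma(w)+K+Y\bigr)+k\int_0^w\bigl(\sigma(v)-\sigma(w)\bigr)dv .$$
Lemma 3.3 gives $\int\mathbb E[g(w)\mid\mathcal H]\,dw/w\le k\Delta$. Together with (2) and the other bounds of that lemma, this shows that the second term contributes at most
$$k\int\frac\beta w\,dw+K\int\frac\beta{\sigma w}\,dw+\frac{\Delta\,\mathbb EY}\varepsilon+k\rho\sup_w\frac\beta\sigma\le\frac{2\chi}\delta(k\rho+K\Lambda)+\frac{\Delta\,\mathbb EY}\varepsilon+\frac{2k\rho}\delta .$$
Add the two contributions, and use (7) and $\chi\ge1\ge\delta$. ∎

### Proofs of Corollaries 3.7 and 3.8

We first record two lower bounds on $\mathrm{OPT}$. The proof of Lemma 3.4 also applies to the runs defined by $r_a=S-a$, whether or not sizes are observed, because then $\int\phi_w/w^2\,dw=1$ for every job. For these runs,
$$B^*(w)\ge\tfrac\lambda{2k}\,\mathbb E[S^2;S\le w],\qquad \sigma^*(w)=\varepsilon+\tfrac\lambda k\,\mathbb E[S;S>w].$$
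Exchanging sum and integral gives
$$\mathrm{OPT}\ge\frac12\sum_{x\ge1}\frac{\sigma^*(x-1)-\sigma^*(x)}{\sigma^*(x)}\ge\frac\Lambda2,$$
a weak form of a bound of Wierman, Harchol-Balter and Osogami (2005).

Next suppose that $\mathbb ES^2<\infty$ and $\rho\ge1/2$. For each $\eta>0$ there is a $w_\eta$, independent of $\rho$, beyond which $B^*(w)\ge1/8$ and $\sigma^*(w)\le\varepsilon+\eta/w$. Integrating over $[w_\eta,\eta/\varepsilon]$ gives $\mathrm{OPT}\ge(\Lambda-O_\eta(1))/(16\eta)$. Thus $\mathrm{OPT}/\Lambda\to\infty$ as $\rho\to1$. Corollary 3.8 now follows from Theorem 3.1, since $\chi$ is finite, $K\le k$, and $\delta$ is arbitrary.

For Corollary 3.7, take $\delta=1$. Theorem 3.1 and $\mathrm{OPT}\ge k\rho$ give $\mathrm{ALG}\le42\,\mathrm{OPT}+38K\Lambda$. Part 3 follows from $K\Lambda\le2k\,\mathrm{OPT}$. If $\rho\le1/2$, then $K\Lambda\le2k\rho\le2\,\mathrm{OPT}$. If $\rho>1/2$, then $k\le2\,\mathrm{OPT}$ and $K\Lambda\le2\sqrt{k\Lambda^3}\le k+\Lambda^3$. These two cases give parts 1 and 2. ∎

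### Proof of Remark 3.9

The arguments above use $\mathrm{OPT}$ only through $\mathrm{OPT}\ge k\rho$ and the proof of Lemma 3.4. For a continuous-time policy, let $\phi_w$ decrease linearly during each step of a run. Let $x_j\in[0,1]$ be the service rates, with $\sum_jx_j\le k$.

Arrivals raise $P=\sum_{i\ne j}\phi_i\phi_j$ at mean rate $2\alpha\Phi$. Service lowers it at rate at most $2k\Phi-2\sum_jx_j\phi_j$. Moreover, $\mathbb E\sum_jx_j\phi_j=\lambda\,\mathbb E\int_0^S\phi_w(a)\,da=kB$. Applying Lemma A.1(2) over a unit interval gives $\mathbb E\Phi\ge B/\sigma$, and the rest of the proof is unchanged. ∎

## B Lower Bound Proofs

Designate the first $T$ steps of each job as its *prefix*, where $T\le S$ is a stopping time that may be zero. In this appendix, $\Phi$ is the total remaining prefix work, and
$$\sigma=1-\lambda\mathbb ET/k,\qquad B=\lambda\mathbb ET^2/(2k).$$
Suppose that each job's conditional expected remaining prefix is always at most $m$.

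**Lemma B.1.**

1. *Every policy has $\mathbb E\Phi\ge B/\sigma$.*
2. *If the policy always serves as many prefixes as possible, then $\mathbb E\Phi\le B/\sigma+k(m+1)$.*
3. *Suppose that certain jobs, arriving at rate $\lambda'$, each have one marked step, which is recognizable before it is executed. Suppose also that marked steps are executed only when fewer than $k$ jobs are in their prefixes. Let $X$ count the jobs whose marked step is still pending. If the policy has finite cost, then $\mathbb EX\ge\lambda'(\mathbb E\Phi-km)/(k\sigma)$.*

*Proof.* Part 1 follows from (4) as before.

Prefixes have no re-entry, so (4) holds with equality, where $n-\alpha=k\sigma-I$ and $\mathbb EI=k\sigma$. In part 2 we have $\mathbb E[I\Phi]\le k^2\sigma m$ and $\mathbb E(n-\alpha)^2\le\mathbb EI^2\le k^2\sigma$. Apply Lemma A.1(1).

For part 3, let $b$ be the number of marked steps executed in slot $0$. Then $\mathbb Eb=\lambda'$ and $\mathbb E[b\Phi]\le\lambda'km$. The arrivals to $X$ and to $\Phi$ have nonnegative covariance. Hence $P=X\Phi$ satisfies
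$$\mathbb E[P_1\mid\mathcal G]\ge(X-b+\lambda')(\Phi-k\sigma),\qquad P_0-P_1\le k(X+\Phi).$$
Lemma A.1(2) gives $0\ge\mathbb E[(\lambda'-b)\Phi]-k\sigma\,\mathbb EX$. ∎

### Proof of Theorem 4.1

There are three classes of jobs, and the class is observed on arrival. Geometric variables take values in $\{1,2,\dots\}$.

| Class | Size | Prediction | Load |
|---|---|---|---|
| 1 | geometric with mean $\gamma M$ | $R_a$ | $1-\sqrt u$ |
| 2 | geometric with mean $M+1$ | $\gamma R_a$ | $\sqrt u-u$ |
| 3 | one step, then with probability $u$ a geometric tail with mean $(M+1)/u$ | $\gamma R_a$ | $u-u^{3/2}$ |

Thus $\varepsilon=u^{3/2}$. For small $u$, predictions never decrease, so $\Delta=1$. Algorithm 1 gives strict priority to class 1, then class 2, then class 3.

We let $u\to0$ and then $M\to\infty$. The symbols $\gtrsim$ and $\lesssim$ hide factors that tend to $1$ in this iterated limit, and $O(\cdot)$ may depend on $k,\gamma,M$. A geometric class with mean $m$ contributes its load times $m-\frac12$ to $B$.

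*Algorithm 1.* We may assume that its cost is finite. Take the prefixes to be the whole of classes 1 and 2. Then $\sigma=u$, and Lemma B.1(1) gives $\mathbb E\Phi\gtrsim\gamma M/u$. By Lemma B.1(2) applied to class 1 alone, only $O(u^{-1/2})$ of this work belongs to class 1. The mean number of class 2 jobs is therefore $\gtrsim\gamma/u$.

Now mark the first step of each class 3 job, so that $\lambda'=k(u-u^{3/2})/(M+2)$. Lemma B.1(3) gives $\mathbb EX\gtrsim\gamma/u$. Hence $\mathrm{ALG}\gtrsim2\gamma/u$.

*The optimum.* Use this priority order: first steps of class 3, then class 2, then class 1, then tails. Apply Lemma B.1(2) three times.

- The first two groups have load tending to $0$, so they hold $O(1)$ jobs on average.
- The first three groups have $\sigma\ge u-u/(M+2)$, so their mean work is $\lesssim\gamma M/u$. The mean number of class 1 jobs is thus $\lesssim1/u$.
- For whole jobs, $B=O(1)$ and $m=O(1/u)$, so the mean work is $O(u^{-3/2})$. Each tail holds $(M+1)/u$ work in expectation, so the mean number of tails is $O(u^{-1/2})$.

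Hence $\mathrm{OPT}\lesssim1/u$. The bound $\mathbb E\Phi\gtrsim\gamma M/u$ for classes 1 and 2 holds under every policy, so also $\mathrm{OPT}\gtrsim1/u$. Since $\Lambda=\frac32\log(1/u)$, a diagonal sequence proves the theorem. ∎

### Proof of Theorem 4.2

Let $M>5$ be an integer and $\rho=1-1/M$. Every job starts with a prefix of $M^2$ steps, followed by a window of $M$ steps. With probability $1/M$ the job is *long* and needs $4M^2$ further steps. Otherwise it is *short* and ends with the window. Thus $\mu=M^2+5M$ and $V=O(1)$.

A long job displays a flag at every age in the window. A short job displays a flag at one uniformly random age in the window. Set
$$r_a=\mathbb E[S-a\mid\text{flag status at age }a,\ S>a].$$
The tower property gives $\mathbb E[S-a\mid r_a,\ S>a]=r_a$.

A job that is flagged at a given age is long with probability at least $1/2$, so its prediction is at least $2M^2$. Every prediction in a prefix is at most $\mu<2M^2$. We can therefore apply Lemma B.1(3) with each job's first flagged step marked. Here
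$$\sigma=\frac6{M+5},\qquad B=\Theta(M^2),\qquad m=M^2,\qquad \lambda'=\Theta(k/M^2).$$
Lemma B.1(1) gives $\mathbb E\Phi=\Omega(M^3)$, and hence $\mathrm{ALG}=\Omega(M^2)$.

Under first-come first-served, Lemma B.1(2) applied to whole jobs bounds the mean work by $O(M^3)$. All but at most $k$ of the jobs present are unstarted, and each of those holds at least $M^2$ work. Hence $\mathrm{OPT}=O(M)$, and $\mathrm{ALG}/\mathrm{OPT}=\Omega(M)=\Omega(1/(1-\rho))$. ∎
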